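# Kernel-Based Reinforcement Learning in Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

*Kernel-based stochastic factorization* (KBSF) replaces the model of *kernel-based reinforcement learning* (KBRL), which has one state per sample transition, by a model of fixed size. Barreto, Precup and Pineau bounded the resulting value-function error and proved that their bound can be driven below any $\epsilon>0$. In dimension $d$ this takes $\Omega(\epsilon^{-d})$ states in the worst case.

We show that a different stochastic factorization attains uniform error $\epsilon$, with high probability, using $\tilde O(\epsilon^{-2d/(d+3)})$ states. The exponent is below $2$ in every dimension. The result holds for every data set and every positive, twice continuously differentiable mother kernel. The model is built in one pass, in expected time linear in the number of transitions and in memory independent of that number.

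We also prove that no one-pass algorithm has a better memory exponent when there are at least three actions. For the exponential kernel of width $\tau$ and a fixed discount factor, we determine the memory required, up to logarithmic factors, to be $\tau^{-d}\min\{\epsilon^{-2},(\tau^3\epsilon^2)^{-d/(d+3)}\}$.

## 1 Introduction

KBRL (Ormoneit and Sen, 2002) turns a set of sample transitions into a finite Markov decision process (MDP). It has a unique solution and is statistically consistent, but it must keep all of its data. How much of that data is needed to reproduce its value function?

Barreto, Precup and Pineau (2014) gave a first answer. Their algorithm, KBSF, approximates KBRL's transition matrices by products of stochastic matrices and reverses each product to obtain a small MDP. They proved that the error is below any prescribed $\epsilon$ if the representative states are close enough to the data and the factorization is nearly deterministic. This result gives no rate. Quantitative analyses of such schemes rest on quantization, which calls for order $\epsilon^{-d}$ states. Random sampling in the manner of Rust (1997) calls for order $\epsilon^{-2}$.

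In this paper we lower the exponent from $\min\{d,2\}$ to $2d/(d+3)$ and show that it cannot be lowered further. The new exponent is $4/5$ for $d=2$ and $8/5$ for $d=12$. Our algorithm, *kernel-based stochastic recombination* (KBSR), uses the same reversal of factors as KBSF, but its actions share the right factor instead of the left one. Its analysis rests on two facts. Whatever the data, KBRL's value function is locally a difference of convex functions. And under every probability measure, such functions lie close to a linear space of small dimension.

Section 2 gives the background. Section 3 establishes the limits of KBSF and introduces our factorization. Section 4 develops the compression step. Section 5 makes it incremental and presents the main result, Proposition 3, together with the lower bound, Proposition 4. Section 6 discusses the scope of these results, Section 7 relates them to earlier work, and Section 8 concludes. The longer proofs are in Appendix A.

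## 2 Background

The state space is $\mathbb S=[0,1]^d$, the action set $A$ is finite, and rewards lie in $[0,1]$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. We write $|\cdot|$ for the Euclidean norm and $\mu[f]$ for the integral of $f$ against a measure $\mu$. The symbol $\tilde O$ hides logarithmic factors and constants depending on $d$, $|A|$ and any other parameter declared fixed.

### 2.1 Kernel-Based Reinforcement Learning

For each action $a$ we have a nonempty collection $S^a$ of transitions $z=(x,r,y)$, with start state $x$, reward $r$ and end state $y$. There are $n$ transitions in all, and repeated ones count as distinct. Given a mother kernel $\phi\ge0$, a norm $\|\cdot\|$ and a width $\tau\in(0,1]$, let

$$\mathrm k_\tau(s,x)=\phi(\|s-x\|/\tau),\qquad \kappa^a(s,z)=\frac{\mathrm k_\tau(s,x)}{\sum_{z'\in S^a}\mathrm k_\tau(s,x')}.$$

By the *exponential* and *Gaussian* kernels we mean $\phi(t)=e^{-t}$ and $\phi(t)=e^{-t^2}$ with the Euclidean norm. The experiments of Barreto et al. use $\phi(t)=e^{-t}$.

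KBRL's action-value function $\hat Q$ is the fixed point of the $\gamma$-contraction

$$(\hat TQ)(s,a)=\sum_{z\in S^a}\kappa^a(s,z)\Big[r+\gamma\max_b Q(y,b)\Big].\tag{1}$$

We set $\hat V=\max_a\hat Q(\cdot,a)$, so $0\le\hat V\le H$. Restricted to the $n$ end states, (1) describes a finite MDP with transition matrices $\hat{\mathbf P}^a$ and optimal values $\hat{\mathbf v}^*$. Its expected rewards are $\hat{\mathbf r}^a=\hat{\mathbf P}^a\mathbf r$, where $\mathbf r$ lists the sampled rewards.

### 2.2 Kernel-Based Stochastic Factorization

KBSF chooses $m$ representative states $\bar s_j$ and stochastic matrices with $\hat{\mathbf P}^a\approx\mathbf D\mathbf K^a$. Row $j$ of $\mathbf K^a$ is $\kappa^a(\bar s_j,\cdot)$. Each row of $\mathbf D$ spreads an end state over the representative states by means of a second kernel. KBSF computes the optimal action values $\bar{\mathbf Q}^*$ of the MDP with transitions $\mathbf K^a\mathbf D$ and rewards $\bar{\mathbf r}^a=\mathbf K^a\mathbf r$. It returns $\Gamma\mathbf D\bar{\mathbf Q}^*$, where $\Gamma$ maximizes over actions.

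Proposition 1 of Barreto et al. (2014) states that $\|\hat{\mathbf v}^*-\Gamma\mathbf D\bar{\mathbf Q}^*\|_\infty$ is at most

$$\xi_v=H\max_a\|\hat{\mathbf r}^a-\mathbf D\bar{\mathbf r}^a\|_\infty+H^2\bar R_{\rm dif}\Big(\frac\gamma2\max_a\|\hat{\mathbf P}^a-\mathbf D\mathbf K^a\|_\infty+\sigma(\mathbf D)\Big).$$

Here $\bar R_{\rm dif}$ is the range of the entries of the vectors $\bar{\mathbf r}^a$, and $\sigma(\mathbf D)=\max_i(1-\max_j d_{ij})$. Their Proposition 2 extends the bound to action values on all of $\mathbb S$. Their Proposition 3 shows that $\xi_v$ can be made arbitrarily small for each fixed data set. These three statements form the guarantee that we improve.

## 3 Stochastic Factorization

### 3.1 Sharing the Left Factor

We first ask how far KBSF itself can go. Call a kernel *nondegenerate* if its norm is Euclidean and $\phi$ is positive and continuously differentiable with $\phi'(1/4)\neq0$. The exponential and Gaussian kernels are nondegenerate.

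**Proposition 1.** *Let the kernel be nondegenerate, $|A|=2$ and $\gamma>0$. There is a $c=c(d,\phi,\gamma)>0$ such that, for every $m$, some collection of start and end states has the following properties.*

*(a) For a suitable choice of rewards, $\xi_v\ge c\,m^{-1/d}$ for all stochastic factorizations $\mathbf D\mathbf K^a$ of order $m$ and all vectors $\bar{\mathbf r}^a$.*

*(b) Fix any $m$ representative states and any stochastic $\mathbf D$ in which equal states have equal rows. Then, for some choice of rewards, KBSF's error $\|\hat{\mathbf v}^*-\Gamma\mathbf D\bar{\mathbf Q}^*\|_\infty$ is at least $c\,m^{-2/d}$.*

By (a), the bound $\xi_v$ needs order $\epsilon^{-d}$ states to certify accuracy $\epsilon$. By (b), no sharper analysis can keep the exponent bounded in $d$ if KBSF is configured deterministically from the sampled states. We therefore change the factorization.

### 3.2 Sharing the Right Factor

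Divide $\mathbb S$ into a grid $\mathcal U$ of closed cubes of side $\ell$, called *cells*. Whenever a point must be assigned to a single cube of a tiling, we break ties by a fixed rule. Each cell $U$ comes with a positive reference function $w_U$ on $\mathbb S$, typically the kernel centered at the middle of $U$.

Put $\psi_U(s,x)=\mathrm k_\tau(s,x)/w_U(x)$, and let $\mu_U^a$ be the measure that gives each $z\in S^a$ the weight $w_U(x)$. For $s\in U$,

$$\kappa^a(s,z)=\frac{\mu^a_U(z)\,\psi_U(s,x)}{\mu^a_U[\psi_U(s,\cdot)]}.\tag{2}$$

We will replace each $\mu_U^a$ by a nonnegative measure $\tilde\mu_U^a$ on $S^a$ with the same mass and few atoms. Let $\tilde\kappa^a$ be the result of this substitution in (2). If its denominator vanishes, let $\tilde\kappa^a(s,\cdot)$ be $\tilde\mu_U^a$ normalized.

The representative states $\bar S$ are the end states of the $m$ retained transitions. Let $\mathbf K\in\{0,1\}^{m\times n}$ select them, and let $\mathbf D^a\in\mathbb R^{n\times m}$ have rows $\tilde\kappa^a(y,\cdot)$. Both matrices are stochastic, and $\mathbf D^a\mathbf K$ stands in for $\hat{\mathbf P}^a$. Reversing the product gives the MDP

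$$\bar M=(\bar S,\ A,\ \mathbf K\mathbf D^a,\ \mathbf K\mathbf D^a\mathbf K\mathbf r,\ \gamma).$$

With $\bar V^*$ its optimal value function, our output is

$$\tilde Q(s,a)=\sum_z\tilde\kappa^a(s,z)\big[r+\gamma\bar V^*(y)\big].\tag{3}$$

The retained transitions and their weights determine both $\bar M$ and $\tilde Q$. Let $\tilde T$ be the operator (1) with $\tilde\kappa^a$ in place of $\kappa^a$. The usual contraction argument gives the following bound.

**Proposition 2.** $\|\tilde Q-\hat Q\|_\infty\le H\,\|\tilde T\hat Q-\hat Q\|_\infty$.

*Proof.* On $\bar S$, expression (3) is the optimal action-value function of $\bar M$. Hence $\max_a\tilde Q=\bar V^*$ there, and $\tilde Q=\tilde T\tilde Q$ everywhere. It follows that $\|\tilde Q-\hat Q\|_\infty\le\gamma\|\tilde Q-\hat Q\|_\infty+\|\tilde T\hat Q-\hat Q\|_\infty$. ∎

Thus $\mathbf D^a\mathbf K$ may be far from $\hat{\mathbf P}^a$ as a matrix, provided that it integrates $r+\gamma\hat V(y)$ accurately. The difficulty is that transitions must be discarded before $\hat V$ is known.

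## 4 Kernel-Based Stochastic Recombination

### 4.1 A closer look at KBRL's value function

**Definition 1.** A function $f$ is *$B$-regular* on a cube if $|f|\le B$ there and, once the cube is rescaled to $[0,1]^d$, $f$ is the difference of two convex $B$-Lipschitz functions.

The $B$-regular functions form a convex symmetric set. We assume that each cell $U$ has an associated tiling $\mathcal T_U$ of $\mathbb S$ by at most $J$ cubes, and that for some $B\ge1$:

1. $\psi_U(\cdot,x)$ is $B$-regular on $U$, for every $x\in\mathbb S$;
2. $\psi_U(s,\cdot)$ is $B$-regular on each cube of $\mathcal T_U$, for every $s\in U$;
3. $\mu_U^a[\psi_U(s,\cdot)]\ge\mu_U^a[1]/B$, for every $s\in U$ and $a\in A$.

Appendix A.1 verifies these assumptions, for all data sets at once, with the following parameters.

| Kernel | $1/\ell$ | $J$ | $B$ depends on |
|---|---|---|---|
| Any positive $C^2$ function $\phi$, any norm | $1$ | $1$ | $d,\phi,\tau$ and the norm |
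| Gaussian | $\lceil\tau^{-2}\rceil$ | $1$ | $d$ |
| Exponential | at most $2/\tau$ | $O(\log(2/\tau))$ | $d$ |

Fix $U$ and $a$, and let $\mu$ be $\mu_U^a$ normalized to mass one. For $s\in U$ we have $\hat Q(s,a)=H\mathcal N(s)/\mathcal Z(s)$, where

$$\mathcal N(s)=\mu\Big[\psi_U(s,x)\frac{r+\gamma\hat V(y)}{H}\Big],\qquad\mathcal Z(s)=\mu[\psi_U(s,x)].\tag{4}$$

This representation passes the kernel's regularity on to the value function.

**Lemma 1.** *(a) Let $f_1,\dots,f_k$ be $B$-regular on a cube, with joint values in a compact convex set $\Omega$. If $F$ is convex and Lipschitz on $\Omega$, or is $C^2$ on $\Omega$, then $F(f_1,\dots,f_k)$ is $B'$-regular for some $B'=B'(B,F,\Omega)$.*

*(b) Under Assumptions 1–3, $\hat V/H$ is $B'$-regular on every cell for some $B'=B'(B,|A|)$.*

The next lemma is the central step. It approximates regular functions by piecewise affine ones under an arbitrary measure, using partitions that do not depend on the function.

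**Lemma 2.** *Let $\nu$ be a measure with positive weights on a finite set $Z$, let $x:Z\to\mathbb S$, and let $\mathcal T$ be a tiling of $\mathbb S$ by at most $J$ cubes. Let $q\ge0$ be an integer and $T=4^q$. There are partitions $\mathcal P_{t,j}$ of $Z$, for $1\le t\le T$ and $0\le j\le q$, such that $\mathcal P_{t,j+1}$ refines $\mathcal P_{t,j}$, $|\mathcal P_{t,j}|\le4^dJ2^{jd}$, and*

$$\frac1T\sum_{t=1}^T\sum_{j=0}^q8^j\,\|f(x)-\Pi_{t,j}f(x)\|_{L^2(\nu)}^2\le C_d\,(q+1)\,\nu(Z)$$

*for every $f$ that is $1$-regular on each cube of $\mathcal T$. Here $\Pi_{t,j}$ is the orthogonal projection onto the functions that are affine in $x$ on each part of $\mathcal P_{t,j}$.*

The integrands in (4) involve both ends of a transition. Let $\mathcal F_U$ consist of the functions $\psi(x)v(y)$ and $\psi(x)r$, where $\psi$ is $1$-regular on each cube of $\mathcal T_U$ and $v$ is $1$-regular on each cell. All of them are bounded by $1$.

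**Definition 2.** A *$(p,\omega)$-scheme* assigns to each finitely supported probability measure $\nu$ on transitions a subspace $E_\nu\subseteq L^2(\nu)$. This subspace must contain the constants, have dimension at most $p$, and lie within distance $\omega$ of every $f\in\mathcal F_U$.

The constants alone give a $(1,1)$-scheme. Finer schemes come from the following lemma, whose rate is governed by $d$ even though $(x,y)$ has $2d$ coordinates.

**Lemma 3.** *For each integer $q\ge0$ there is a $(p,\omega)$-scheme with*

$$p\le C_d(q+1)J\ell^{-d}2^{qd},\qquad\omega^2=C_d(q+1)^3\,8^{-q}.$$

### 4.2 Reducing a measure

Given a scheme, we remove atoms by a random walk on the weights. Each step preserves the integrals of all functions in the current space $E_\nu$.

> **Algorithm 1: Reduce**
>
> **Input:** a measure $\nu$ with mass $W$ and at most $6p$ atoms.
>
> Normalize $\nu$ to mass one. While it has more than $3p$ atoms:
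> 1. Find orthonormal $b_1,\dots,b_p\in L^2(\nu)$, orthogonal to $E_\nu$, with $\|b_i\|_\infty\ge\sqrt p$.
> 2. Draw $i\in\{1,\dots,p\}$ and a sign, uniformly and independently.
> 3. Multiply each weight $\nu(z)$ by $1\pm b_i(z)/\|b_i\|_\infty$ and delete the atoms of weight zero.
>
> Return $W\nu$.

**Lemma 4.** *Algorithm 1 is well defined and takes at most $6p$ steps in expectation. Its output $\nu'$ is nonnegative and has mass $W$. For $f\in\mathcal F_U$ and $|\lambda|W\le\sqrt p/(4\omega)$,*

$$\mathbb E\exp\big(\lambda(\nu'[f]-\nu[f])\big)\le\exp\big(48\lambda^2W^2\omega^2/p\big).$$

## 5 Incremental KBSR

KBSR runs one copy of Algorithm 2 for each pair $(U,a)$ and feeds it the transitions of action $a$. It then forms $\bar M$ and $\tilde Q$ as in Section 3.2. The parameters are a $(p,\omega)$-scheme and a number $\zeta\in(0,1)$. We set $L=\lceil\log_2(2/\zeta)\rceil$.

> **Algorithm 2: Maintain $\tilde\mu_U^a$**
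>
> Keep the total weight $W$, one open *block*, slots $0,\dots,L-1$, and an accumulator. A block is a run of consecutive transitions, stored as a single atom that carries their total weight.
>
> When $z$ arrives, let $w=w_U(x)$ and add $w$ to $W$.
> 1. If there is an open block whose mass $W'$ satisfies $W'+w\le\zeta W$, add $z$ to it. With probability $w/(W'+w)$, make $z$ its atom.
> 2. Otherwise, insert the open block (if any) at level $0$, and open a new block containing only $z$.
>
> To *insert* a measure $\nu$ at level $j$:
> - If $j=L$, replace the accumulator by Reduce(accumulator $+\ \nu$).
> - If $j<L$ and slot $j$ is empty, store $\nu$ there.
> - Otherwise, remove the content $\nu_j$ of slot $j$ and insert Reduce($\nu+\nu_j$) at level $j+1$.
>
> The measure $\tilde\mu_U^a$ is the sum of the open block, the slots and the accumulator.

Each copy holds at most $3p(L+1)+1$ atoms, however long the stream.

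### 5.1 Theoretical results

The error does not grow with the length of the stream either.

**Lemma 5.** *Let $\varsigma^2=\zeta+48(L+2)\omega^2/p$. For any fixed stream of total weight $W$, any $f\in\mathcal F_U$ and any $t\ge0$,*

$$\Pr\big(|\tilde\mu_U^a[f]-\mu_U^a[f]|>(t+1)\varsigma W\big)\le2e^{-t}.$$

We can now prove our main result.

**Proposition 3.** *Let $\epsilon,\delta\in(0,1)$, $\eta=(1-\gamma)^2\epsilon$ and $\Lambda=\ln(e/(\eta\ell\delta))$. KBSR's parameters can be set so that, for every sequence of transitions for which Assumptions 1–3 hold, with probability at least $1-\delta$,*

$$|\hat Q(s,a)-\tilde Q(s,a)|\le\epsilon\qquad\text{for all }s\in\mathbb S,\ a\in A.$$

*The number of weighted transitions kept, and hence the number of states of $\bar M$, never exceeds*

$$C\Lambda^7\,\ell^{-d}\min\Big\{\eta^{-2},\ (J\ell^{-d})^{\frac3{d+3}}\,\eta^{-\frac{2d}{d+3}}\Big\},\tag{5}$$

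*where $C$ depends only on $d$, $|A|$ and $B$.*

*Proof.* Constants $c,C$ depend only on $d,|A|,B$. For each $(U,a)$, define $\tilde{\mathcal N}$ and $\tilde{\mathcal Z}$ by (4) with the normalized $\tilde\mu_U^a$ in place of $\mu$. Suppose that, for all pairs $(U,a)$,

$$|\tilde{\mathcal N}-\mathcal N|\le\frac\eta{2B}\quad\text{and}\quad|\tilde{\mathcal Z}-\mathcal Z|\le\frac\eta{2B}\quad\text{on }U.\tag{6}$$

Since $\mathcal Z\ge1/B$, we have $\tilde{\mathcal Z}>0$. Since $0\le\tilde{\mathcal N}\le\tilde{\mathcal Z}$,

$$\Big|\frac{\tilde{\mathcal N}}{\tilde{\mathcal Z}}-\frac{\mathcal N}{\mathcal Z}\Big|\le\frac{|\tilde{\mathcal N}-\mathcal N|+|\tilde{\mathcal Z}-\mathcal Z|}{\mathcal Z}\le\eta.$$

Thus $\|\tilde T\hat Q-\hat Q\|_\infty\le H\eta$, and Proposition 2 bounds the error by $H^2\eta=\epsilon$.

We now establish (6). By Assumption 1, its four functions are $2B$-Lipschitz on the rescaled cell. It therefore suffices to obtain accuracy $\eta/(4B)$ on a net of mesh $\eta/(16B^2)$, which has at most $(C/\eta)^d$ points.

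At a net point, Assumption 2 and Lemma 1(b) express each integrand in (4) as a combination of at most two members of $\mathcal F_U$, with coefficients at most $C$. These members depend on the data but not on the algorithm's random choices. Apply Lemma 5 with $t=C\Lambda$ and take a union bound over cells, actions and net points. With probability at least $1-\delta$, all the errors are at most $C\Lambda\varsigma$.

Take $\zeta=c\eta^2/\Lambda^2$, so that $L\le C\Lambda$. Then (6) follows as soon as

$$p\ge C\Lambda^3\omega^2/\eta^2.\tag{7}$$

Let $N=J\ell^{-d}$. If $N\eta^2\ge1$, the first term of the minimum in (5) is the smaller one. We then use the constants as our scheme, with $\omega=1$ and $p=\lceil C\Lambda^3\eta^{-2}\rceil$.

If $N\eta^2<1$, use Lemma 3 with the least $q$ such that $2^{q(d+3)}\ge1/(N\eta^2)$. Then $q+1\le C\Lambda$ and

$$8^{-q}\eta^{-2}\le N2^{qd}\le2^dN^{\frac3{d+3}}\eta^{-\frac{2d}{d+3}}.$$

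So $p=\lceil C\Lambda^6N2^{qd}\rceil$ satisfies (7) and bounds the dimension in Lemma 3.

In both cases, the total count $|A|\ell^{-d}(3p(L+1)+1)$ is at most (5). ∎

The table in Section 4.1 turns (5) into the following sizes, valid for every data set:

- $\tilde O(\eta^{-2d/(d+3)})$ for any fixed positive $C^2$ mother kernel, norm and width;
- $\tilde O(\tau^{-2d}\min\{\eta^{-2},(\tau^6\eta^2)^{-d/(d+3)}\})$ for the Gaussian kernel;
- $\tilde O(\tau^{-d}\min\{\eta^{-2},(\tau^3\eta^2)^{-d/(d+3)}\})$ for the exponential kernel.

Each copy of Algorithm 2 makes no more calls to Reduce than it receives transitions. By the proofs of Lemmas 2–4, a step of Reduce consists of $\mathrm{poly}(p)$ arithmetic operations, eigendecompositions and convex quadratic programs of size $\mathrm{poly}(p)$. As $p$ does not depend on $n$, the expected running time is linear in $n$.

### 5.2 A matching lower bound

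Consider any randomized algorithm that reads the transitions once and carries at most $\mathsf b$ bits from one arrival to the next. Computation, scratch space and access to its random bits are free. Its output $\tilde Q$ may have any form, but must be determined by its final memory and random bits.

**Proposition 4.** *Let the kernel be nondegenerate, $|A|\ge3$ and $\gamma>0$. Suppose that, on every stream, such an algorithm achieves $\|\tilde Q-\hat Q\|_\infty\le\epsilon$ with probability at least $2/3$. There are $c,\epsilon_0>0$, depending only on $d,\phi,\gamma$, such that for $\epsilon\le\epsilon_0$,*

$$\mathsf b\ge\frac{c\,\epsilon^{-2d/(d+3)}}{\ln(1/\epsilon)}.$$

*For the exponential kernel and every $\tau\le1$, moreover,*

$$\mathsf b\ge\frac{c\,\tau^{-d}\min\{\epsilon^{-2},(\tau^3\epsilon^2)^{-d/(d+3)}\}}{\ln^{2d+1}(1/(\epsilon\tau))}.$$

Appendix A.3 shows that counting KBSR's memory in bits costs only a factor polylogarithmic in $n/(\eta\tau\delta)$. The hard streams in Proposition 4 have length polynomial in $1/(\epsilon\tau)$. For fixed $\gamma$, the upper and lower bounds therefore agree up to logarithmic factors.

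## 6 Discussion

**Less regular kernels.** Suppose that $\phi$ is only Lipschitz. Read "$B$-regular" as "bounded by $B$ and $B$-Lipschitz after rescaling". Lemma 1 remains true. Lemma 2 holds with $4^j$ in place of $8^j$, since constants approximate within $\sqrt d\,2^{-j}$ on the dyadic subdivisions of each tile. The rest of the argument is unchanged, with $4^{-q}$ in Lemma 3, and gives $\tilde O(\eta^{-2d/(d+2)})$ states for a fixed kernel. If $\phi$ is not positive, the constant depends on the data through Assumption 3.

**On-line data collection.** Proposition 3 allows arbitrary dependence among the transitions, but they must not depend on KBSR's random choices. The deterministic bounds of Barreto et al. have no such restriction. For the Gaussian kernel we can remove it.

**Proposition 5.** *Fix a Gaussian kernel. Suppose that at most $n$ transitions arrive, each chosen with full knowledge of the algorithm's past. A variant of KBSR keeps $\eta^{-2d/(d+3)}\,\mathrm{polylog}(n/(\eta\delta))$ transitions and, with probability at least $1-\delta$, satisfies $\|\tilde Q-\hat Q\|_\infty\le\epsilon$ at all times at which every action has been tried.*

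**Limits of the results.** The optimality concerns the memory carried between arrivals by one-pass algorithms. Reduce uses additional scratch space polynomial in $p$. Our constants grow at least exponentially with $d$, and we have not evaluated KBSR empirically. The factor $(1-\gamma)^2$ in $\eta$ is the same as in $\xi_v$, and we do not claim that it is optimal.

## 7 Previous work

The reversal of stochastic factors and its application to KBRL come from the work of Barreto and coauthors, presented in full by Barreto et al. (2014). Kveton and Theocharous (2012) compress KBRL by quantizing its states, and Domingues et al. (2021) use representative states in a regret analysis. Lobel and Parr (2024) sharpen the perturbation bound in terms of total variation. Li and Bertsekas (2025) bound the error of soft aggregation by the oscillation of the value function on each aggregate state. Applied to KBRL, these approaches give errors of first order in the covering radius, that is, of order $m^{-1/d}$.

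Rust (1997) obtained the rate $m^{-1/2}$ for randomly sampled Bellman operators, and the $\eta^{-2}$ branch of (5) is in the same spirit. The model of Section 3.2 is a factored linear model with a point evaluator, in the terminology of Ávila Pires and Szepesvári (2016). Proposition 2 is a simple bound of the kind they study. Coresets for kernel regression (Zheng and Phillips, 2017; Gong et al., 2024) correspond to $\gamma=0$, where the regression targets are known when the data are compressed.

The closest mathematical precedent is the work of Li, Lin and Woodruff (2023), which builds on Bourgain et al. (1989) and Matoušek (1996). They show that sketching averages of hinge functions takes memory $\tilde\Theta(\epsilon^{-2d/(d+3)})$. The first bound of Proposition 4 transfers this phenomenon to KBRL by realizing hinges as value functions. The second adds the dependence on $\tau$. Their upper bound relies on partitions that few hyperplanes cross, and does not cover KBRL, whose value function has kinks along unknown curved surfaces and is multiplied by a kernel. Lemmas 2 and 3 handle these two features.

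For Lebesgue measure, the $L^2$ widths of convex Lipschitz functions are known to have order $p^{-3/(2d)}$ (see Bonito et al., 2026), and randomized integration of convex functions was studied by Katscher et al. (1996). Lemma 2 attains this order, up to logarithms, under every finitely supported measure.

Several of our tools are borrowed:

- Lemma 1(a) is a quantitative form of a result of Hartman (1959).
- Lemma 2 uses the map $x\mapsto x+\nabla f(x)$, as in Minty (1962) and in Dudley's (1974) approximation of convex bodies. We combine it with online gradient ascent (Zinkevich, 2003), which plays the role of the reweighting of Chazelle and Welzl (1989).
- Lemma 3 follows the sparse-grid pattern of Smolyak (1963).
- Algorithm 1 is related to balanced sampling (Deville and Tillé, 2004), recombination (Litterer and Lyons, 2012), and the walk of Lovett and Meka (2015).
- Algorithm 2 is merge-and-reduce (Bentley and Saxe, 1980) with sampling at the bottom level, as in Karnin et al. (2016).

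## 8 Conclusion

KBRL's value function can be recovered to accuracy $\epsilon$ from a stochastic factorization of order $\tilde O(\epsilon^{-2d/(d+3)})$ that is built in a single pass, and this exponent is optimal for one-pass memory. For the exponential kernel, the dependence on the width is settled as well. The optimal dependence on the discount factor, and on the width of the Gaussian kernel, remains open.

## Appendix A. Theoretical Results

### A.1 Assumptions

We verify the table of Section 4.1 using Lemma 1(a). In each case $\psi_U$ is bounded below by a positive constant, which gives Assumption 3 for all data.

*Positive $C^2$ kernels.* Take one cell, one tile and $w_U\equiv1$. The function $\|s-x\|/\tau$ is bounded, convex and Lipschitz in each variable. Compose it with $\phi$.

In the other two cases let $w_U(x)=\mathrm k_\tau(o,x)$, where $o$ is the center of $U$. It suffices to check Assumptions 1 and 2 for $\ln\psi_U$. Note that a function on the unit cube whose derivatives of order at most two are $O(1)$ is $O(1)$-regular, as one sees by adding and subtracting a multiple of $|\cdot|^2$.

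*Gaussian kernel.* Here $\ln\psi_U=(2\langle s-o,x-o\rangle-|s-o|^2)/\tau^2$. Since $\ell\le\tau^2$, this is a quadratic polynomial in $(s-o)/\ell$ and $x$ with bounded coefficients.

*Exponential kernel.* Let $\ell$ be the power of two in $(\tau/2,\tau]$. Now $\ln\psi_U=(|x-o|-|x-s|)/\tau$ has absolute value at most $\sqrt d$. As a function of $s$ it is concave, and it is $1$-Lipschitz on the rescaled cell.

To build $\mathcal T_U$, start from $\mathbb S$ and repeatedly split any dyadic cube of side $h>\ell$ whose distance from $U$ is less than $h$. At most $3^d$ cubes of each size are split, so $J\le1+6^d\log_2(1/\ell)$.

On a rescaled tile of side $\ell$, both $|x-o|/\tau$ and $|x-s|/\tau$ are convex and $1$-Lipschitz in $x$. A tile of side $h>\ell$ is at distance at least $h$ from $U$. There, the mean value theorem along the segment from $o$ to $s$ shows that the derivatives of $|x-o|-|x-s|$ of order $i=1,2$ in $x$ are $O(\ell h^{-i})$. They become $O(1)$ after rescaling the tile and dividing by $\tau$.

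### A.2 Proofs

**Proof of Lemma 1.** (a) Write $f_i=f_i^+-f_i^-$ with $f_i^\pm$ convex and $B$-Lipschitz. A convex $R$-Lipschitz $F$ is a supremum of affine functions $\alpha_0+\sum_i\alpha_it_i$ with $|\alpha_i|\le R$ for $i\geq1$. Therefore

$$F(f_1,\dots,f_k)+R\sum_i(f_i^++f_i^-)=\sup_\alpha\Big\{\alpha_0+\sum_i\big[(R+\alpha_i)f_i^++(R-\alpha_i)f_i^-\big]\Big\}$$

is convex and $2kRB$-Lipschitz. So is the sum added on the left, which proves the claim for convex $F$. A $C^2$ function on $\Omega$ is a difference of convex Lipschitz functions, which gives the other case.

(b) We have $(r+\gamma\hat V(y))/H\in[0,1]$. By Assumption 1 and the convexity of the set of $B$-regular functions, $\mathcal N$ and $\mathcal Z$ are $B$-regular. By Assumption 3 they take joint values in $[0,B]\times[1/B,B]$. Apply (a) to their ratio, and then to the maximum over actions. ∎

**Proof of Lemma 2.** We treat each tile separately, rescale it and normalize the measure. We may thus assume that $J=1$ and $\nu(Z)=1$. At the cost of a factor $4$, we may also assume that $f$ is convex and $1$-Lipschitz. Such an $f$ has a subgradient of norm at most one at every point.

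*Partitions for one monotone map.* Let $\mathcal G$ be the set of maps $g:Z\to[-1,1]^d$ such that

$$\langle g(z)-g(z'),\,x(z)-x(z')\rangle\ge0\quad\text{for all }z,z'.$$

This is a convex polytope in $L^2(\nu;\mathbb R^d)$ containing $0$. For $g\in\mathcal G$, let $\mathcal P_j(g)$ group the atoms according to the half-open dyadic cube of side $2^{-j}$ that contains $x+g$. These partitions are nested. Since $x+g\in[-1,2]^d$, they have at most $4^d2^{jd}$ parts. For two atoms in the same part, monotonicity gives

$$|x-x'|^2+|g-g'|^2\le|(x+g)-(x'+g')|^2\le d\,4^{-j}.$$

Let $\bar x$ and $\bar g$ denote $\nu$-averages over the part, and put $e_j(g)=x-\bar x$. Then $|e_j(g)|\le\sqrt d\,2^{-j}$ and $\langle g,e_j(g)\rangle_\nu=\langle g-\bar g,e_j(g)\rangle_\nu\le d4^{-j}$. Hence $e(g)=\sum_{j=0}^q4^je_j(g)$ satisfies

$$\|e(g)\|_\nu^2\le4dT,\qquad\langle g,e(g)\rangle_\nu\le d(q+1).\tag{8}$$

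*Partitions for all monotone maps.* Set $g_1=0$, and let $g_{t+1}$ be the projection of $g_t+e(g_t)/T$ onto $\mathcal G$. Define $\mathcal P_{t,j}=\mathcal P_j(g_t)$. For any $g\in\mathcal G$,

$$\|g_{t+1}-g\|_\nu^2\le\|g_t-g\|_\nu^2+\frac2T\langle g_t-g,e(g_t)\rangle_\nu+\frac{4d}T.$$

Summing over $t$, and using (8) and $\|g\|_\nu^2\le d$, we obtain

$$\frac1T\sum_{t=1}^T\langle g,e(g_t)\rangle_\nu\le d(q+1)+\frac d2+2d\le d(q+4).\tag{9}$$

*The error for a convex function.* Let $g(z)$ be a subgradient of $f$ at $x(z)$ of norm at most one. Then $g\in\mathcal G$. On each part of $\mathcal P_{t,j}$, subtract from $f$ a supporting affine function at $\bar x$ with slope of norm at most one.

The remainder lies between $0$ and $2\sqrt d\,2^{-j}$. Its integral over the part equals that of $f(x)-f(\bar x)$, and $f(x)-f(\bar x)\le\langle g,x-\bar x\rangle$. Bounding the integral of the squared remainder by its maximum times its integral gives

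$$\|f-\Pi_{t,j}f\|_\nu^2\le2\sqrt d\,2^{-j}\langle g,e_j(g_t)\rangle_\nu.$$

Multiply by $8^j$, sum over $j$ and average over $t$. By (9), the result is at most $2d^{3/2}(q+4)$. ∎

**Proof of Lemma 3.** Norms are those of $L^2(\nu)$. Apply Lemma 2 to the start state $x$ and the tiling $\mathcal T_U$, obtaining partitions $\mathcal P_{t,j}$.

*Construction.* For a part $P\in\mathcal P_{t,j}$, let $\lambda_P$ be the sum of the squares of an orthonormal basis of the affine functions of $x$ in $L^2(\nu|_P)$. Then $\lambda_P>0$ on $P$ and $\int_P\lambda_P\,d\nu\le d+1$. By the Cauchy–Schwarz inequality, every $h$ affine in $x$ satisfies

$$h(z)^2\le\lambda_P(z)\int_Ph^2\,d\nu\qquad(z\in P).\tag{10}$$

Apply Lemma 2 again, with the same $q$, to the measure $\lambda_P\nu|_P$, the end state $y$ and the tiling $\mathcal U$. For each $t'\le T$, keep the resulting partition of $P$ at level $q-j$.

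Let $E_{t,t'}$ be spanned by two families of functions. The first consists of the products of an affine function of $x$ and an affine function of $y$, restricted to a part of one of the kept partitions, for all $j$ and $P\in\mathcal P_{t,j}$. The second consists of the products of $r$ and an affine function of $x$, restricted to a part of $\mathcal P_{t,q}$. Each level $j$ contributes at most $16^dJ\ell^{-d}2^{qd}$ parts, so

$$\dim E_{t,t'}\le p_0:=C_d(q+1)J\ell^{-d}2^{qd}.$$

*Average error.* Consider $f=\psi(x)v(y)\in\mathcal F_U$. Put $h_0=\Pi_{t,0}\psi$ and $h_j=(\Pi_{t,j}-\Pi_{t,j-1})\psi$ for $j\ge1$. Because the partitions are nested, $h_j$ is affine on each part of $\mathcal P_{t,j}$, and $\|h_j\|\le\|\psi-\Pi_{t,j-1}\psi\|$ for $j\ge1$. Also $\|h_0\|\le1$. By Lemma 2, the average over $t$ of $\sum_j8^j\|h_j\|^2$ is at most $C_d(q+1)$.

On each $P\in\mathcal P_{t,j}$, let $v_j$ be the piecewise affine approximation of $v$ given by the second application of Lemma 2, with index $t'$ and level $q-j$. By (10),

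$$\frac1T\sum_{t'}\|h_j(v-v_j)\|^2\le C_d(q+1)8^{j-q}\|h_j\|^2.$$

Now $\sum_jh_jv_j\in E_{t,t'}$, and

$$\psi v-\sum_jh_jv_j=(\psi-\Pi_{t,q}\psi)\,v+\sum_jh_j(v-v_j).$$

The right-hand side has $q+2$ terms, and $|v|\le1$. By the Cauchy–Schwarz inequality,

$$\frac1{T^2}\sum_{t,t'}\operatorname{dist}(f,E_{t,t'})^2\le C_d(q+1)^38^{-q}.$$

The same bound holds for $f=\psi(x)r$, which is approximated by $r\,\Pi_{t,q}\psi$.

*A single subspace.* Let $\bar\Pi$ be the average of the orthogonal projections onto the spaces $E_{t,t'}$. Its eigenvalues lie in $[0,1]$ and sum to at most $p_0$. Let $E_\nu$ be spanned by the constants and the eigenvectors with eigenvalue at least $1/2$. Then $\dim E_\nu\le2p_0+1$ and

$$\operatorname{dist}(f,E_\nu)^2\le2\langle f,(I-\bar\Pi)f\rangle=\frac2{T^2}\sum_{t,t'}\operatorname{dist}(f,E_{t,t'})^2.\qquad∎$$

**Proof of Lemma 4.** Assume $W=1$. Let $e_1,\dots,e_k$ be an orthonormal basis of a subspace of $L^2(\nu)$. Some atom $z_0$ has $\sum_ie_i(z_0)^2\ge k$. Normalizing $\sum_ie_i(z_0)e_i$ therefore gives a unit vector with supremum norm at least $\sqrt k$. Since $\dim E_\nu^\perp>2p$, the vectors $b_1,\dots,b_p$ can be chosen one after another.

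A step keeps the weights nonnegative. It preserves their sum because $b_i\perp1$. For at least one of the two signs it deletes an atom. At most $3p$ deletions are needed, so the expected number of steps is at most $6p$.

Condition on the past, and let $\Delta=\pm\langle b_i,f\rangle_\nu/\|b_i\|_\infty$ be the change in $\nu[f]$ during one step. Bessel's inequality gives $\sum_i\langle b_i,f\rangle_\nu^2\le\omega^2$. Thus

$$|\Delta|\le\omega/\sqrt p,\qquad\mathbb E\Delta^2\le\omega^2/p^2.$$

Let $\alpha=8\lambda^2\omega^2/p^2\le1/2$. Since $\Delta$ is symmetric and $|2\lambda\Delta|\le1$,

$$\mathbb Ee^{2\lambda\Delta}=\mathbb E\cosh(2\lambda\Delta)\le1+4\lambda^2\mathbb E\Delta^2\le1+\alpha/2.$$

If $I$ is the number of atoms deleted in the step, then $\mathbb Ee^{-2\alpha I}\le(1+e^{-2\alpha})/2\le1-\alpha/2$. The Cauchy–Schwarz inequality now gives $\mathbb Ee^{\lambda\Delta-\alpha I}\le1$.

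Hence $\exp(\lambda\nu[f]+\alpha|\operatorname{supp}\nu|)$ is a nonnegative supermartingale. By Fatou's lemma, the expectation in the statement is at most $e^{6p\alpha}=e^{48\lambda^2\omega^2/p}$. ∎

**Proof of Lemma 5.** Normalize the final weight to $W=1$. The blocks, the schedule of calls and the masses involved are all deterministic, since Reduce preserves mass.

The blocks' atoms are independent, and each is drawn from its block in proportion to weight. A block with one transition causes no error. Every other block has mass at most $\zeta$, so the squares of those masses sum to at most $\zeta$. By Hoeffding's lemma, the total sampling error has moment generating function at most $e^{\lambda^2\zeta/2}$.

For each $j\in\{1,\dots,L\}$, the calls that create level-$j$ measures involve disjoint sets of blocks. Their squared masses therefore sum to at most one.

For the accumulator, let $W_i$ be the total weight of the first $i$ blocks. If block $i+1$ starts with a transition of weight $w$, then $W_i-W_{i-1}+w>\zeta(W_i+w)$. This implies $W_{i-1}\le(1-\zeta)W_{i+1}$. The accumulator is updated every $2^L\ge2/\zeta$ blocks, so its mass grows by a factor of at least $e$ between updates. The squared masses of these calls sum to less than $2$.

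Reveal the blocks' atoms first, and then apply Lemma 4 conditionally to each call in turn. For $|\lambda|\le\sqrt p/(4\omega)$ this gives

$$\mathbb E\exp\big(\lambda(\tilde\mu_U^a[f]-\mu_U^a[f])\big)\le e^{\lambda^2\varsigma^2}.$$

The values $\lambda=\pm1/\varsigma$ are in this range, and Markov's inequality finishes the proof. ∎

Both lower bounds use kernel weights as local coordinates.

**Lemma 6.** *Let the kernel be nondegenerate. Let $x_0,\dots,x_d$ be the vertices of a regular simplex inscribed in a ball of radius $\tau/4$ contained in $\mathbb S$. Put $\kappa_j(y)=\mathrm k_\tau(y,x_j)/\sum_i\mathrm k_\tau(y,x_i)$. There is a $\beta=\beta(d,\phi)\in(0,1]$ such that the image of the ball under*

$$u(y)=\frac1\beta\Big(\kappa_j(y)-\frac1{d+1}\Big)_{j=1}^d$$

*contains $[-1,1]^d$.*

*Proof.* By a similarity we may take the center to be $0$ and $\tau=1$. At $y=0$, the gradient of $\mathrm k_1(y,x_j)$ is $-4\phi'(1/4)x_j$, and these gradients sum to zero. So $\kappa_j(0)=1/(d+1)$, and $\nabla\kappa_j(0)$ is a nonzero multiple of $x_j$. The vectors $x_1,\dots,x_d$ are linearly independent, and the inverse function theorem applies. ∎

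**Proof of Proposition 1.** Apply Lemma 6 at the center of $\mathbb S$. Let $G=\lceil(2m)^{1/d}\rceil$, and choose $G^d$ states $y_i$ whose coordinates $u(y_i)$ form the grid $\{0,1/G,\dots,1-1/G\}^d$. Give each action one transition from $x_j$ to $y_i$ for every pair $(j,i)$.

(a) Give the two actions the constant rewards $0$ and $1$. If $\max_a\|\hat{\mathbf r}^a-\mathbf D\bar{\mathbf r}^a\|_\infty\ge1/4$, then $\xi_v\ge1/4$. Otherwise $\bar R_{\rm dif}\ge1/2$.

Since $G^d>m$, two distinct states $y_i,y_{i'}$ have rows of $\mathbf D$ whose largest entries lie in the same column. These rows are within $2\sigma(\mathbf D)$ of each other in $\ell_1$, and so are the corresponding rows of $\mathbf D\mathbf K^a$. The corresponding rows of $\hat{\mathbf P}^a$ are at distance $\sum_j|\kappa_j(y_i)-\kappa_j(y_{i'})|\ge\beta/G$. Hence

$$\|\hat{\mathbf P}^a-\mathbf D\mathbf K^a\|_\infty+\sigma(\mathbf D)\ge\frac\beta{2G},$$

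and $\xi_v\ge\gamma\beta/(8G)$.

(b) Let $Y$ be uniform on the states $y_i$, and let $\bar Y$ be a representative state drawn from the row of $\mathbf D$ at $Y$. Fix a coordinate $k$, and write

$$X=u_k(Y),\qquad\bar X=u_k(\bar Y),\qquad X'=\mathbb E[\bar X\mid Y].$$

All three lie in $[-R,R]$, where $R=1/\beta$.

Give the first action's transitions from $x_j$ the reward $\frac12+\frac12(\mathbf 1_{j=k}-\frac1{d+1})$, so that its expected reward at $s$ is $\frac12+\frac\beta2u_k(s)$. Give the second action the constant reward $\frac12+\frac\beta2b$, where $b\in[-R,R]$.

Whatever the state and action, the next state has the law of $Y$ in KBRL's model and the law of $\bar Y$ in KBSF's. The difference between KBSF's and KBRL's values at $Y$ is therefore $\beta/2$ times

$$\max(X',b)-\max(X,b)+\gamma H\,\mathbb E\big[\max(\bar X,b)-\max(X,b)\big].\tag{11}$$

Let $\varepsilon$ be the largest absolute value of (11) over $k$, $b$ and $Y$. Take $b=-R$ and average over $Y$. Since $1+\gamma H=H$, this gives $H|\mathbb E(X'-X)|\le\varepsilon$, and then (11) gives $|X'-X|\le2\varepsilon$. For every $b$, it follows that the expectation in (11) is at most $3\varepsilon/\gamma$ in absolute value.

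Integrate this bound over $b$, using $\int_{-R}^R\max(x,b)\,db=(x+R)^2/2$. We obtain

$$\mathbb E(\bar X-X)^2=\mathbb E\big[(\bar X+R)^2-(X+R)^2\big]-2\,\mathbb E\big[(X+R)(X'-X)\big]\le\frac{12R\varepsilon}\gamma+8R\varepsilon.$$

Summing over $k$ gives $\mathbb E|u(\bar Y)-u(Y)|^2\le20dR\varepsilon/\gamma$.

On the other hand, each of the $m$ points $u(\bar s_j)$ is at distance less than $1/(2G)$ from at most one grid point. At least half of the grid points are thus at distance $1/(2G)$ or more from all of them. The same expectation is therefore at least $1/(8G^2)$, and $\varepsilon\ge\gamma/(160dRG^2)$. ∎

**Proof of Proposition 4.** Constants depend only on $d,\phi,\gamma$. The stream has two halves. The first encodes information in its end states, and the second creates a value function that reads this information.

*Sites.* For the first bound, use $N=1$ site at the center of $\mathbb S$. For the second, let $\Lambda'=1+\ln(1/(\epsilon\tau^d))$ and $k=\max\{1,\lfloor1/(\Lambda'\tau)\rfloor\}$. The sites are the centers of the $N=k^d$ grid cubes of side $1/k$, so that

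$$(2\Lambda'\tau)^{-d}\le N\le\tau^{-d}.$$

Each site has its own ball, simplex and coordinates $u$, as in Lemma 6.

Suppose that an action has equally many start states in each ball and none elsewhere. At a state in one ball, its normalized kernel then gives all other balls together a weight of at most $\epsilon$. This is trivial for $N=1$. Otherwise the sites are at least $\Lambda'\tau$ apart, and the weight is at most $Ne^{1-\Lambda'}\le\epsilon$.

*First half.* Choose $N'\le N$ sites as *targets* and an integer $G\ge1$, both specified below, and let $h=1/(3G)$. A *position* is a target together with a point $v\in\{0,1/G,\dots,1-1/G\}^d$. There are $M=N'G^d$ positions.

Greedy packing and Hoeffding's inequality give a code $\mathcal C\subseteq\{0,1\}^M$ with minimum distance at least $M/4$ and $|\mathcal C|\ge e^{M/8}$. Assign a codeword $\mathbf c_o$ to each site $o$.

For each site $o$ and each position, emit two transitions with action $0$, start state $o$ and reward $0$. They end in the ball of the position's target. Both end states have coordinates $v$ if the corresponding bit of $\mathbf c_o$ is $0$. They have coordinates $v+he_1$ and $v-he_1$ if it is $1$.

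*Second half.* For each site $t$, draw $\chi_t\in\{0,1\}$, a unit vector $\theta_t$ and $b_t\in[-\sqrt d,\sqrt d]$, all uniformly and independently. Action $1$ has one transition from each simplex vertex of each site. Its rewards $r_j$ at site $t$ are chosen so that

$$\sum_j\kappa_j(y)r_j=\frac34+c_0\chi_t\big(\langle\theta_t,u(y)\rangle-b_t\big),\qquad c_0=\frac{\beta}{8\sqrt d}.$$

The right-hand side is affine in the weights $\kappa_j$, so such rewards exist, and they lie in $[1/2,1]$. Each remaining action has a single transition, with reward $3/4$. All transitions of the second half end at one fixed state $y_0$.

*The value function.* Let $F(s)\in[3/4,1]$ be the largest expected reward at $s$ among the nonzero actions. We claim that $\hat V=F+\gamma HF(y_0)$. The best backup of this function over the nonzero actions returns the function itself. The backup for action $0$ is smaller, since it is at most

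$$\gamma+\gamma^2HF(y_0)=\gamma(1-F(y_0))+\gamma HF(y_0).$$

This proves the claim.

Let $Y(\mathbf c)$ be the average of $\chi_t(\langle\theta_t,u\rangle-b_t)_+$ over the $2M$ end states that encode $\mathbf c$, where $t$ is the end state's target and $u$ its coordinates. The bound on the weight of other balls, applied to actions $0$ and $1$, gives

$$\Big|\hat Q(o,0)-\gamma^2HF(y_0)-\tfrac34\gamma-\gamma c_0Y(\mathbf c_o)\Big|\le2\epsilon.$$

The function $F$ depends only on the second half. Given that half, a correct output therefore determines every $Y(\mathbf c_o)$ to within $\epsilon'=3\epsilon/(\gamma c_0)$.

*Separating two codewords.* Let $\mathbf c\ne\mathbf c'$ be codewords. At target $t$, let $\nu_t$ be the difference of the counting measures of their end-state coordinates. It is supported on $h\mathbb Z^d\cap[-1,1]^d$ and annihilates affine functions. Each differing bit contributes weights $\pm(1,-2,1)$ at three points of its own, so $\sum_t\sum_u\nu_t(u)^2\ge3M/2$.

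Let $R_t(\theta,b)=\int(\langle\theta,u\rangle-b)_+\,d\nu_t(u)$. It vanishes for $|b|\ge\sqrt d$, and its second derivative in $b$ is the image of $\nu_t$ under $u\mapsto\langle\theta,u\rangle$. Its Fourier transform in $b$, at frequency $\rho$, is therefore $-\hat\nu_t(\rho\theta)/\rho^2$. Plancherel's identity and polar coordinates give

$$\mathbb ER_t(\theta_t,b_t)^2=c_d\int_{\mathbb R^d}\frac{|\hat\nu_t(\xi)|^2}{|\xi|^{d+3}}\,d\xi\ \ge\ c_d\Big(\frac h{\pi\sqrt d}\Big)^{d+3}\Big(\frac{2\pi}h\Big)^d\sum_u\nu_t(u)^2.$$

For the inequality, we restricted the integral to $[-\pi/h,\pi/h]^d$ and used Parseval's identity for Fourier series.

The difference $\Delta=Y(\mathbf c)-Y(\mathbf c')=\frac1{2M}\sum_t\chi_tR_t$ has independent summands, and $\operatorname{Var}(\chi_tR_t)\ge\frac14\mathbb ER_t^2$. So $\mathbb E\Delta^2$ is at least a constant times $h^3/M$, that is,

$$\mathbb E\Delta^2\ge\frac{c_1}{N'G^{d+3}}.$$

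Let $X=c_1/(8\epsilon'^2)$, which is at least $1$ for small $\epsilon_0$. Choose

$$N'=\min\{N,\lfloor X\rfloor\},\qquad G=\lfloor(X/N')^{1/(d+3)}\rfloor.$$

Then $\mathbb E\Delta^2\ge8\epsilon'^2$. Since $\Delta^2\le4d$,

$$\Pr(|\Delta|>2\epsilon')\ge\alpha:=\epsilon'^2/d.\tag{12}$$

These choices also give

$$M\ge c\min\big\{\epsilon^{-2},\,N^{3/(d+3)}\epsilon^{-2d/(d+3)}\big\}.\tag{13}$$

*Counting.* Run $O(\ln(1/\epsilon))$ independent copies of the algorithm and take the pointwise median of their outputs. This reduces the failure probability to $\alpha/8$. By averaging and Markov's inequality, the random bits can be fixed so that at least half of the $|\mathcal C|^N$ first halves are *good*, meaning that they fail with probability at most $\alpha/4$ over the second half.

Two distinct good first halves cannot leave the same memory. Indeed, they differ at some site. By (12), some second half makes both runs succeed while their values of $Y$ at that site differ by more than $2\epsilon'$. The two outputs must then differ.

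The combined memory thus has at least $e^{NM/8}/2$ possible contents. For small $\epsilon_0$, this gives $\mathsf b\ge cNM/\ln(1/\epsilon)$. Both claims follow from (13) and the respective bounds on $N$. ∎

### A.3 Finite precision and on-line data

Given a bound $n$ on the stream's length, the *counting variant* of Algorithm 2 uses $\zeta=0$ and $L=\lceil\log_2n\rceil+1$. Each transition is then its own block, and the accumulator is never used. Lemma 5 holds with the same proof, and Proposition 3 holds with additional factors of $\log n$ in (5).

*Memory in bits.* For the exponential kernel, $\ln\mathrm k_\tau$ is $O(1/\tau)$-Lipschitz. The same is true, with a constant depending on the kernel, for any fixed positive $C^1$ mother kernel and width. Hence $\hat V$ is $O(H/\tau)$-Lipschitz. Moving all states and rewards by at most $\iota$ changes $\hat T\hat Q$ by $O(H\iota/\tau)$, and so changes $\hat Q$ by $O(H^2\iota/\tau)$. Transitions may therefore be rounded to $O(\log(2/(\eta\tau)))$ bits, both in KBSR and in the hard streams of Proposition 4.

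For the weights, use the counting variant. After each arrival, round every weight of the pair $(U,a)$ down to a multiple of $2^{j-b}$, where $2^j$ is the least power of two that is at least the largest $w_U(x)$ seen so far. A weight then takes $O(b+\log n)$ bits, and $j$ takes $O(\log(2/\tau))$ bits.

Rounding only decreases the masses of the calls, so the bound of Lemma 5 still applies to the sum of their errors. The rounding itself removes total mass at most $n^22^{1-b}W$. This is absorbed in (6) with $b=O(\log(2n/\eta))$.

**Proof of Proposition 5.** Use the counting variant with one cell and $w_U\equiv1$. The masses of the calls are then deterministic counts, and each call uses fresh randomness. For a fixed $f\in\mathcal F_U$, the conditional argument of Lemma 5 therefore applies to the first $i$ transitions of an action even when they are chosen adaptively. If fewer than $i$ arrive, we pad the stream for the analysis.

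Let $\mathcal V$ be the set of functions $\hat V/H$ arising from all possible data sets. Each is a maximum of $|A|$ ratios $\mathcal N/\mathcal Z$ with $\mathcal Z\ge1/B$. Both $\mathcal N$ and $\mathcal Z$ are combinations of Gaussians centered in $\mathbb S$, with nonnegative coefficients summing to at most one.

By Taylor expansion, each such combination is uniformly within $\iota$ of a polynomial of degree $O(\ln(e/\iota))$. These polynomials lie in a bounded ball of a space of dimension $O(\ln^d(e/\iota))$. So $\mathcal V$ contains an $O(\iota)$-net in the supremum norm whose cardinality has logarithm $O(\ln^{d+1}(e/\iota))$. Its members are regular by Lemma 1(b).

Take $\iota=c\eta$, and extend the union bound in the proof of Proposition 3 to this net and to all $i\le n$. Replacing $\hat V/H$ by the nearest member of the net changes $\mathcal N$ and $\tilde{\mathcal N}$ by $O(\iota)$, so (6) holds at all times. The parameter $t$ becomes $O(\ln(n/\delta)+\ln^{d+1}(e/\eta))$, which enlarges $p$ by only a polylogarithmic factor. ∎
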